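# Tight Round Complexity of Recognizing Global Flatness in Federated Learning below $d^{3/2}$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the sharpness that clients see in their own losses can differ from that of the global loss, a gap that Lee and Yoon named *flatness discrepancy*. We determine how many communication rounds it takes to measure this gap. We consider a fixed number $N$ of clients, a large model dimension $d$, and the top Hessian eigenvalue at a common minimizer. Protocols are arbitrary and randomized, with a total upload budget between $d^{1+\gamma}$ and $d^{3/2-\gamma}$ bits for a fixed $\gamma>0$.

The average local sharpness approximates the global sharpness within a factor $N$. We prove that every smaller fixed factor requires $\Omega(\log d)$ rounds, even for deciding which of two given minima is flatter. When the local Hessians are within $\tau$ of the global one, additive accuracy $\varepsilon$ takes $\Theta(\sqrt{\tau/\varepsilon}\,\log d)$ rounds for $d^{-\gamma/8}\le\varepsilon/\tau\le 1/6$. The lower bounds rest on a round elimination theorem for detecting a direction shared by random subspaces.

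## 1. Introduction

Federated learning trains one model on data that stay with the clients (McMahan et al., 2017). Since flat minima often generalize well, FedSAM runs sharpness-aware minimization (SAM; Foret et al., 2021) on each client (Qu et al., 2022; Caldarola et al., 2022). Lee & Yoon (2024) observed that local and global flatness separate as the clients become heterogeneous. Their method, FedGF, responds by estimating a global perturbation from the previous round's update.

It is not clear whether this discrepancy is a defect of particular algorithms or an obstacle to all of them. A client knows its whole loss surface and may compute anything about it, so a well-designed summary might reveal the global sharpness at once. We therefore ask: *"How many rounds does it take to recognize a globally flat minimum when local computation is unrestricted?"* Below $d^{3/2-\gamma}$ uploaded bits, the answer is *"About as many as a Krylov iteration on the global Hessian."*

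More precisely, for fixed $N$, large $d$, and budgets between $d^{1+\gamma}$ and $d^{3/2-\gamma}$ bits, we prove the following about Hessian sharpness at common minimizers.

- **Local sharpness has the best worst-case guarantee achievable in $o(\log d)$ rounds.** It is accurate to a factor $N$, and to an additive $\tau$ under Hessian heterogeneity $\tau$. Any fixed improvement of either guarantee takes $\Theta(\log d)$ rounds.
- **The cost of higher accuracy is tight.** A fixed factor $1<\kappa\le 3N/4$ takes $\Theta(\log d/\operatorname{arccosh}\sqrt\kappa)$ rounds. An additive error $\varepsilon$ with $d^{-\gamma/8}\le\varepsilon/\tau\le1/6$ takes $\Theta(\sqrt{\tau/\varepsilon}\log d)$ rounds.
- **The bounds hold for a one-bit answer.** Choosing the flatter of two minima is already this hard, even when every client has the same Hessian spectrum at both.

The upper bounds use known algorithmic ideas. Our contribution is the lower bounds.

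## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FL: General Protocols

**Notations:** Client $i\in[N]$ holds a $C^2$ loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. Matrix norms are spectral norms and logarithms are natural. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Protocols:** In round $r$, all clients simultaneously upload messages. The message $M_{i,r}$ of client $i$ is any measurable function of its loss, the random coins, and the transcript $\Pi_{r-1}$ of all earlier uploads. Message lengths are determined by the coins and the earlier transcript, and their total is at most $B$ bits. After $R$ rounds, the server computes an answer from $\Pi_R$ and the coins.

Local computation and downloads are thus free. The model covers local epochs, control variates, compression, second-order methods, and partial participation.

### 2.2. Preliminaries of Flatness

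The sharpness of a loss $G$ at radius $\rho$ is
$$\mathrm{Sh}_G(w)=\max_{\|v\|\le\rho}G(w+v)-G(w).$$
At a common minimizer $w$ of all the $F_i$, put $H_i=\nabla^2F_i(w)\succeq0$ and $H=\frac1N\sum_iH_i$. Define
$$\lambda=\lambda_{\max}(H),\qquad \bar\lambda=\frac1N\sum_i\lambda_{\max}(H_i).$$
We call $\lambda$ the global sharpness and $\bar\lambda$ the local sharpness. As $\rho\to0$, we have $\mathrm{Sh}_F(w)=\frac{\rho^2}2\lambda+o(\rho^2)$.

### 2.3. Motivations: Measuring the Flatness Discrepancy

When all local models equal $w$, the discrepancy of Lee & Yoon (2024, Definition 1) is
$$\Delta_{\mathcal F}=\frac1N\sum_i\mathrm{Sh}_{F_i}(w)-\mathrm{Sh}_F(w)=\frac{\rho^2}{2}(\bar\lambda-\lambda)+o(\rho^2).$$
The remainder is zero in our hard instances, which are quadratic within radius $\rho$ of the given minimizers. One round reveals $\bar\lambda$, so measuring the discrepancy amounts to measuring $\lambda$.

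Convexity of $\lambda_{\max}$, the relation $H\succeq H_i/N$, and Weyl's inequality give
$$\max\{\bar\lambda/N,\ \bar\lambda-\tau\}\le\lambda\le\bar\lambda\qquad\text{whenever }\max_i\|H_i-H\|\le\tau. \tag{1}$$
We study the cost of improving on (1).

**Definition 1.** *Fix a factor $\kappa>1$, or respectively an additive error $\varepsilon>0$.*

- ***Estimation:*** *given a common minimizer, output a number in $[\lambda/\kappa,\lambda]$, respectively in $[\lambda-\varepsilon,\lambda]$.*
- ***Selection:*** *given two common minimizers, output one whose global sharpness is at most $\kappa$ times, respectively at most $\varepsilon$ more than, that of the other.*

*A protocol solves a task if it succeeds with probability at least $2/3$ on every admissible input.*

## 3. Related Work

### 3.1. Flat Minima Searching in FL

FedSMOO (Sun et al., 2023), FedGF (Lee & Yoon, 2024), FedLESAM (Fan et al., 2024), FedNSAM (Liu et al., 2026), and FedVSSAM (Xiao et al., 2026) all address the mismatch between local and global flatness. Their analyses concern the proposed algorithms and do not limit what other algorithms could learn. In centralized training, Wen et al. (2023) show that full-batch SAM penalizes the top Hessian eigenvalue, the measure used here.

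### 3.2. Lower Bounds for Spectral Problems

**With restricted access:** Simchowitz et al. (2018) prove that finding a top eigenvector needs $\Omega(\log d/\sqrt{\mathrm{gap}})$ matrix-vector queries, and they note that their method adapts to testing. Li & Woodruff (2016) prove a quadratic lower bound for estimating the spectral norm from a non-adaptive linear sketch. Kacham & Woodruff (2023) prove that spike recovery needs $\Omega(\log d/\log\log d)$ rounds of $d^{2-\gamma}$ linear measurements. The last two results allow larger budgets than ours, but all three require linear observations.

**With arbitrary messages:** There are bounds on the total communication of PCA and eigenvalue counting (Boutsidis et al., 2016; Zhang et al., 2015). Other bounds concern one-pass PCA (Price & Xun, 2024) and one-round optimization (Arjevani & Shamir, 2015). We know of no published super-constant round lower bound for constant-factor estimation of the top eigenvalue by arbitrary randomized protocols with $d^{1+\gamma}$ bits.

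**Upper bounds:** We use the Lanczos method with a random start (Kuczyński & Woźniakowski, 1992), and the idea of preconditioning with one client's matrix (Garber et al., 2017).

## 4. Proposed Construction

### 4.1. A Hidden Common Direction

Let $n\ge2$, and let $k$ be even with $2\le k\le d/2$. Write $\mu$ for the uniform law on the set $\mathcal G$ of $k$-dimensional subspaces of $\mathbb R^d$. Write $\mu_u$ for the uniform law on those containing the unit vector $u$. Consider two input laws for $n$ clients.

- **Flat case $\mathbb Q$:** $V_1,\dots,V_n$ are independent with law $\mu$.
- **Sharp case $\mathbb P$:** $u$ is uniform on the sphere, and given $u$, the $V_i$ are independent with law $\mu_u$.

Client $i$ has the least-squares loss $\frac12\|P_{V_i}w\|^2$. Its input has law $\mu$ in both cases. However, $\|\sum_iP_{V_i}\|$ equals $n$ under $\mathbb P$, whereas under $\mathbb Q$ it is close to $1$ when $nk/d$ is small.

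### 4.2. Round Elimination through Regular Sets

We first show that the clients' log-likelihood ratios for $u$ grow by at most a factor
$$g=(n-1)\,\frac{d-k}{k}\ \ge1 \tag{2}$$
per round, starting from about $B/d$. This does not rule out detection, because $B/d$ is large and a test needs only one bit.

To close the gap, each client refines its message so that its input is confined to a *regular* set. Suppose the other clients' log-likelihood ratios are well below $\sqrt d$. Then the evidence for $\mathbb P$ against $\mathbb Q$ is nearly constant over a regular set, so the client has almost no evidence to add in the next round.

The refinement costs $O(B+\log d)$ bits and can be sent in the same round as the message it refines. We can therefore eliminate the rounds one at a time, without accumulating refinements.

### 4.3. Comparison to the Existing Techniques

The likelihood recursion follows the truncation idea of Simchowitz et al. (2018), with the Busemann–Straus–Grinberg inequality replacing their Gaussian computation. Lemma 3 is a hypercontractive sampling estimate of the kind used for the vector-in-subspace problem (Raz, 1999; Klartag & Regev, 2011; see also Wang, 2026). In that problem one party knows the vector, whereas here nobody does.

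Round elimination goes back to Miltersen et al. (1998). Our regular sets are inspired by expander decompositions (Kannan et al., 2004) and density-restoring partitions (Göös et al., 2017). The main new steps are Lemma 4 and its use in Appendix A.4.

## 5. Theoretical Analysis

The following assumptions concern the Hessians at the given minimizers.

**Assumption 1.** *(Polynomial scale)* $1/d\le\max_i\|H_i\|\le d$.

**Assumption 2.** *(Hessian heterogeneity)* $\|H_i-H\|\le\tau$ *for all $i$, where $\tau$ is known.*

Assumption 1 only serves to keep the messages in the upper bounds finite.

Throughout, fix $N\ge2$ and $\gamma\in(0,1/4]$, and let
$$d^{1+\gamma}\le B\le d^{3/2-\gamma}.$$
The dimension $d$ is sufficiently large in terms of the fixed parameters, and $c,C>0$ denote absolute constants. Let $R^\star$ be the least number of rounds in which a $B$-bit protocol solves the task. Theorems 1 and 2 hold for both estimation and selection.

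### 5.1. Round Complexity of Global Flatness

**Theorem 1.** *Under Assumption 1, fix a factor $\kappa>1$.*

*(a) If $\kappa>N$, one round suffices.*

*(b) If $\kappa<N$, then $R^\star=\Theta(\log d)$, with constants depending on $N,\kappa,\gamma$.*

*(c) If $\kappa\le3N/4$, then*
$$c\gamma\,\frac{\log d}{\operatorname{arccosh}\sqrt\kappa}\ \le\ R^\star\ \le\ C\,\frac{\log d}{\operatorname{arccosh}\sqrt\kappa}.$$

**Theorem 2.** *Under Assumptions 1 and 2, fix $\tau>0$ and consider additive error $\varepsilon$.*

*(a) For fixed $\varepsilon>\tau$, one round suffices.*

*(b) For fixed $\varepsilon<\tau$, we have $R^\star=\Theta(\log d)$, with constants depending on $N,\varepsilon/\tau,\gamma$.*

*(c) Uniformly for $d^{-\gamma/8}\le\varepsilon/\tau\le1/6$,*
$$c\gamma\sqrt{\tau/\varepsilon}\,\log d\ \le\ R^\star\ \le\ C\sqrt{\tau/\varepsilon}\,\log d.$$

**Remark 1.** ***(Heterogeneity determines the cost)*** The rate in Theorem 2 depends on how far apart the Hessians are, and not on their size. It gives an algorithm-independent form of the link between heterogeneity and discrepancy reported by Lee & Yoon (2024). The methods in their Table 3 upload one or two model-sized vectors per client and round, so at $O(\log d)$ bits per coordinate they are all subject to these bounds.

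**Remark 2.** ***(Searching is at least as hard)*** The hard selection instances are $C^\infty$ losses with a known line of common minimizers, along which each client's sharpness is constant. For any fixed $\rho>0$, the lower bounds persist if the protocol may output any $w\in\mathbb R^d$, with $2\,\mathrm{Sh}_F(w)/\rho^2$ in place of $\lambda$. On these instances, minimizing the loss requires no communication at all.

### 5.2. Indistinguishability Analysis

Both lower bounds follow from the next theorem, which holds for every budget.

**Theorem 3.** *Let $n\ge2$, let $k$ be even with $2\le k\le d/2$, and let $g$ be as in (2). For every protocol with $R\ge1$ rounds and $B$ bits, the laws of the transcript and coins under $\mathbb P$ and $\mathbb Q$ have total variation distance at most*
$$2000\,n^2R^2\sqrt{\frac{g^{R-1}\,(B+d\log d)}{k^{3/2}}}.$$

**Corollary 1.** *Fix $\varepsilon\in(0,1/8]$. Suppose a randomized streaming algorithm reads the rows of a $d\times d$ matrix $A$ with $O(\log d)$-bit entries, using $d^{3/2-\gamma}$ bits of memory. If it outputs a number in $[\|A\|^2/(1+\varepsilon),\|A\|^2]$ with probability at least $2/3$ on every input, then it needs at least $c\gamma\log d/\sqrt\varepsilon$ passes.*

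**Remark 3.** ***(The exponent 3/2)*** Our proof needs the log-likelihood ratios, of size about $g^RB/d$, to stay below $\sqrt d$. We do not know whether the lower bounds extend to $B=d^{2-\gamma}$ in general. Those of Theorem 1 do extend for estimators that never output more than $\lambda$.

All proofs are given in Appendix A.

## 6. Conclusion

For a fixed number of clients and budgets between $d^{1+\gamma}$ and $d^{3/2-\gamma}$ bits, improving by a fixed amount on the worst-case guarantees of local sharpness takes logarithmically many rounds. In the accuracy ranges of Theorems 1(c) and 2(c), Krylov iterations are optimal up to a factor depending only on $\gamma$. These results are worst-case and asymptotic in $d$, and the upper bounds concern Hessian sharpness. Two-sided estimation with budgets between $d^{3/2}$ and $d^2$ remains open.

## A. Proofs

### A.1. Notation and Cited Results

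Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$, and let $\sigma_V$ be the uniform law on the unit sphere of a subspace $V$. Write $\sigma_Vh=\int h\,d\sigma_V$. The invariant law on pairs $u\in V$ is unique, so
$$\sigma(du)\,\mu_u(dV)=\mu(dV)\,\sigma_V(du). \tag{3}$$
For a Borel set $A\subseteq\mathcal G$ with $\mu(A)>0$, put $f_A(u)=\mu_u(A)/\mu(A)$. This is the density of $u$ given $V\in A$.

We use three published results.

**(F1) Busemann–Straus–Grinberg inequality.** For every Borel subset $T$ of the sphere,
$$\int\sigma_V(T)^d\,\mu(dV)\le\sigma(T)^k.$$
This is Theorem 1.2 of Dann et al. (2016), applied to the indicator of $\{ru:0\le r\le1,\ u\in T\}$.

**(F2) Gaussian hypercontractivity** (Nelson, 1973). If $z,z'$ are jointly Gaussian standard vectors with $\mathbb E\,z'z^\top=\xi I$, and $h\ge0$, then $\mathbb E\,h(z)h(z')\le\|h\|_{1+|\xi|}^2$.

**(F3) Gaussian singular values** (Davidson & Szarek, 2001). Let $G$ be a $d\times m$ standard Gaussian matrix with $m\le d$, and let $s\ge0$. Each of the bounds $\|G\|\le\sqrt d+\sqrt m+s$ and $s_{\min}(G)\ge\sqrt d-\sqrt m-s$ fails with probability at most $e^{-s^2/2}$.

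By conditioning on the coins, it suffices to prove Theorem 3 for deterministic protocols. Such a protocol has at most $2^B\le e^B$ transcripts.

A *view* is a finite-valued function $\Gamma$ of $(V_1,\dots,V_n)$ whose level sets are Borel boxes $A_1\times\dots\times A_n$. If the value $\omega$ has this box, then
$$\mathbb P(\Gamma=\omega,\ u\in du)=\mathbb Q(\Gamma=\omega)\prod_if_{A_i}(u)\,\sigma(du). \tag{4}$$
Each $V_i$ has marginal $\mu$ under both laws. Boxes with a $\mu$-null side therefore have probability zero, and we ignore them.

Let $A_{i,r}$ be the set of inputs on which client $i$, given the actual history, would send its actual messages in rounds $1,\dots,r$. Set $A_{i,0}=\mathcal G$. Then $\Pi_r$ is a view with sides $A_{i,r}$. The pair $(\Pi_{r-1},M_{i,r})$ is a view with sides $A_{i,r}$ and $A_{j,r-1}$ for $j\ne i$.

### A.2. Growth of the Likelihood Ratios

**Lemma 1.** *For $\mu(A)>0$ and $x\ge0$,*
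$$\int_{\{f_A>e^x\}}f_A\,d\sigma\le\exp\left(\frac{\log(1/\mu(A))-kx}{d-k}\right).$$

*Proof.* Let $T=\{f_A>e^x\}$ and let $p$ be the left side, so that $\sigma(T)\le pe^{-x}$. By (3), Hölder's inequality, and (F1),
$$p\,\mu(A)=\int_A\sigma_V(T)\,\mu(dV)\le\mu(A)^{1-1/d}\,(pe^{-x})^{k/d}.$$
Hence $p^{d-k}\le e^{-kx}/\mu(A)$. ∎

**Lemma 2.** *Consider a deterministic protocol with at most $R$ rounds and at most $e^B$ transcripts, and let $t\ge1$. With $\mathbb P$-probability at least $1-2nRe^{-t}$,*
$$\log f_{A_{i,r}}(u)\le Rg^{R-1}\,\frac{B+dt}{k}\qquad\text{for all }i,r.$$

*Proof.* Set $x_0=0$ and $x_r=gx_{r-1}+(B+dt)/k$. Every $x_r$ with $r\le R$ is at most the stated bound.

Fix $i$ and $r\ge1$. If $\mu(A_{i,r})<e^{-B-t}$, then $V_i$ lies in a union of at most $e^B$ fixed sets, each of measure below $e^{-B-t}$. This event has probability at most $e^{-t}$.

Next, consider the event that
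$$\mu(A_{i,r})\ge e^{-B-t},\qquad f_{A_{i,r}}(u)>e^{x_r},\qquad f_{A_{j,r-1}}(u)\le e^{x_{r-1}}\ \text{ for all }j\ne i.$$
Apply (4) to the view $(\Pi_{r-1},M_{i,r})$, and then apply Lemma 1. The probability of this event is at most
$$\exp\left((n-1)x_{r-1}+\frac{B+t-kx_r}{d-k}\right)=\exp\left(-\frac{(d-1)t}{d-k}\right)\le e^{-t}.$$
There are at most $2nR$ events of these two types. Outside them, induction on $r$ gives $f_{A_{i,r}}(u)\le e^{x_r}$ for all $i,r$. ∎

### A.3. Regular Sets

Fix $x\ge0$ and $t\ge1$, and put
$$l=k/2,\qquad\eta=4\,(x+t)^{1/2}\,l^{-1/4}.$$

**Lemma 3.** *Fix $V\in\mathcal G$, and let $E$ be a uniform $l$-dimensional subspace of $V$. For every Borel function $0\le h\le e^x$ on the sphere,*
$$\mathbb E\,|\sigma_Eh-\sigma_Vh|\le\eta\,\sigma_Vh+2e^{-t}.$$

*Proof.* Put $b=x+t$. Since $\mathbb E\,\sigma_Eh=\sigma_Vh$, the left side is at most $2\sigma_Vh$. This settles the cases $\sigma_Vh<e^{-t}$ and $b>\sqrt l/4$.

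In the remaining case, rescale so that $\sigma_Vh=1$ and $h\le e^b$. Identify $V$ with $\mathbb R^k$, and extend $h$ to be constant along rays.

Realize $E$ as the range of a $k\times l$ standard Gaussian matrix $X$. Let $a,a'$ be independent uniform unit vectors in $\mathbb R^l$. Given $E$, the direction of $Xa$ is uniform in $E$ by rotation invariance. Jensen's inequality therefore gives
$$\mathbb E(\sigma_Eh)^2\le\mathbb E_X\big(\mathbb E_a\,h(Xa)\big)^2=\mathbb E\,h(Xa)h(Xa').$$

Given $a,a'$, the vectors $Xa$ and $Xa'$ are standard Gaussian with correlation $\xi=\langle a,a'\rangle$. Also $\|h\|_{1+|\xi|}\le e^{b|\xi|}$, because $h$ has mean one and is at most $e^b$. By (F2),
$$\operatorname{Var}(\sigma_Eh)\le\mathbb E\,e^{2b|\xi|}-1.$$

We have $\mathbb E\xi^2=1/l$, and comparison of even moments gives $\mathbb Ee^{s\xi}\le e^{s^2/(2l)}$. Using $e^z-1\le ze^z$, Cauchy–Schwarz, and $b\le\sqrt l/4$, we obtain
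$$\operatorname{Var}(\sigma_Eh)\le\frac{2b}{\sqrt l}\big(2e^{8b^2/l}\big)^{1/2}\le\frac{4b}{\sqrt l}\le\eta^2.\qquad∎$$

Write $\mathbb E_S$ for expectation with $V\sim\mu(\cdot\mid S)$. Call a Borel set $S$ of positive measure *regular* if every Borel $0\le h\le e^x$ satisfies
$$\mathbb E_S\big|\sigma_Vh-\mathbb E_S\,\sigma_Vh\big|\le200\,\eta\;\mathbb E_S\,\sigma_Vh+401e^{-t}. \tag{5}$$

**Lemma 4.** *The set $\mathcal G$ is regular. For every $\Lambda>0$, every Borel set $A\subseteq\mathcal G$ can be partitioned into at most $e^{3\Lambda}$ regular sets and one remainder of measure below $e^{-\Lambda}$.*

*Proof.* **Step 1: a potential.** Given $V$, draw $E$ as in Lemma 3. Let $D(S)$ be the relative entropy of the law of $E$ given $V\in S$, with respect to the uniform law on $l$-dimensional subspaces of $\mathbb R^d$. We claim that
$$D(S)\le\tfrac12\log(1/\mu(S)).$$

Take independent uniform $l$-dimensional subspaces $E_1,E_2$, and set $V=E_1+E_2$. By invariance, each pair $(V,E_j)$ has the law of $(V,E)$. Conditioning on $V\in S$ gives $(E_1,E_2)$ relative entropy $\log(1/\mu(S))$ with respect to its original law. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, which here is $2D(S)$. This proves the claim.

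Consequently, the potential $\Psi(S)=\frac34\log(1/\mu(S))-D(S)$ satisfies
$$\tfrac14\log(1/\mu(S))\le\Psi(S)\le\tfrac34\log(1/\mu(S)). \tag{6}$$

**Step 2: the partition.** Put $\zeta=e^{-x-t}/16$. While the unassigned part $A'$ of $A$ has measure at least $e^{-\Lambda}$, remove from it a set $S$ chosen as follows. We require $\Psi(S)\le\Psi(A')$, and we require $\Psi(S)$ to be within $\zeta$ of the infimum of $\Psi$ over Borel subsets of $A'$ of positive measure.

By (6), $\mu(S)\ge e^{-3\Lambda}$, so at most $e^{3\Lambda}$ sets are removed. Each of them satisfies
$$\Psi(S')\ge\Psi(S)-\zeta\qquad\text{for all Borel }S'\subseteq S\text{ of positive measure}. \tag{7}$$
The set $\mathcal G$ also satisfies (7), since $\Psi(\mathcal G)=0$. It remains to show that (7) implies regularity.

**Step 3: $E$ cannot predict any cut of $S$ too well.** Let $V\sim\mu(\cdot\mid S)$. Let $J=J(V)$ and $\hat J=\hat J(E)$ take values in $\{0,1\}$. Put $p=\min_j\Pr[J=j]$ and $q=\Pr[J\ne\hat J]$. We claim that
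$$p\le100q+8\zeta. \tag{8}$$

Assume $p>0$. Let $S_j=S\cap\{J=j\}$, and let $\mathsf h_2$ denote binary entropy. The chain rule for relative entropy gives
$$\sum_j\Pr[J=j]\,\Psi(S_j)=\Psi(S)+\tfrac34\mathsf h_2(p)-I(J;E).$$
By (7), $I(J;E)\le\frac34\mathsf h_2(p)+\zeta$. Fano's inequality then gives
$$\mathsf h_2(q)\ge\tfrac14\mathsf h_2(p)-\zeta.$$
If $q>p/100$, then (8) holds. Otherwise, since $p\le1/2$,
$$\mathsf h_2(q)\le\frac p{100}\log\frac{100e}{p}\le\frac p8\log\frac1p\le\frac18\mathsf h_2(p).$$
Hence $p\le\mathsf h_2(p)\le8\zeta$, and (8) holds again.

**Step 4: integration over level sets.** For $s\in[0,e^x]$, apply (8) with $J=\mathbf 1\{\sigma_Vh>s\}$ and $\hat J=\mathbf 1\{\sigma_Eh>s\}$. Let $m$ be a median of $\sigma_Vh$. Integrating over $s$ yields
$$\mathbb E_S|\sigma_Vh-m|\le100\,\mathbb E_S|\sigma_Vh-\sigma_Eh|+8\zeta e^x.$$
Replacing the median by the mean costs at most a factor $2$. Lemma 3 and the choice of $\zeta$ now give (5). ∎

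### A.4. Proof of Theorem 3

Set
$$t=\log d,\qquad\Lambda=B+t,\qquad x=9n^2Rg^{R-1}\,\frac{B+dt}{k}.$$
For every possible set $A_{i,r}$ with $r\ge1$, fix a partition as in Lemma 4. Let $W_{i,r}$ be the part containing $V_i$, and set $W_{i,0}=\mathcal G$. Note that $W_{i,r}$ is a function of $V_i$ and $\Pi_{r-1}$ alone.

Define the views $\Gamma_r=(\Pi_r,W_{1,r},\dots,W_{n,r})$. For any view $\Gamma$, write $\mathrm{dist}(\Gamma)$ for the $L^1$ distance between its laws under $\mathbb P$ and $\mathbb Q$. Then $\mathrm{dist}(\Gamma_0)=0$ and $\mathrm{dist}(\Pi_R)\le\mathrm{dist}(\Gamma_R)$.

Fix $r\in[R]$. For $0\le j\le n$, let
$$\Gamma^j=\big(\Gamma_{r-1},\,(M_{i,r},W_{i,r})_{i\le j}\big).$$
Then $\Gamma^0=\Gamma_{r-1}$, and $\Gamma_r$ is a function of $\Gamma^n$.

**The likelihood ratios stay small.** Consider the auxiliary protocol that runs the first $r$ rounds of the original one. In it, client $i$ appends $W_{i,r-1}$ to its message in round $r-1$ (if $r\ge2$), and appends $W_{i,r}$ to its message in round $r$. This protocol has at most
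$$e^B(e^{3\Lambda}+1)^{2n}\le e^{9n\Lambda}$$
transcripts. Each side of the box of $\Gamma^j$ is one of its input sets after round $r-1$ or round $r$.

Since $9n\Lambda+dt\le9n(B+dt)$, Lemma 2 shows that all these sides $S$ satisfy $f_S(u)\le e^{x/n}$, except with $\mathbb P$-probability at most $2nRe^{-t}$.

**One client adds little evidence.** Fix $j\in[n]$. Let $S_1\times\dots\times S_n$ be the box of $\Gamma^{j-1}$, so that $S_j=W_{j,r-1}$. Put $h=\prod_{i\ne j}f_{S_i}$. By (3), for every Borel $S'\subseteq S_j$,
$$\mathbb P(\Gamma^{j-1}=\omega,\ V_j\in S')=\prod_{i\ne j}\mu(S_i)\int_{S'}\sigma_Vh\ \mu(dV).$$
Thus the likelihood ratio of $(\Gamma^{j-1},V_j)$ is $\sigma_{V_j}h$. That of $\Gamma^{j-1}$ is $\mathbb E_{S_j}\sigma_Vh$.

The view $\Gamma^j$ is a function of $(\Gamma^{j-1},V_j)$. The triangle inequality therefore gives
$$\mathrm{dist}(\Gamma^j)\le\mathrm{dist}(\Gamma^{j-1})+\mathbb E_{\mathbb Q}\big|\sigma_{V_j}h-\mathbb E_{S_j}\sigma_Vh\big|. \tag{9}$$

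Split $h=h'+h''$, where $h'=h\,\mathbf 1\{h\le e^x\}$ if $S_j$ is one of the regular parts, and $h'=0$ if $S_j$ is a remainder. Under $\mathbb Q$, the conditional law of $V_j$ is $\mu(\cdot\mid S_j)$, and $\mathbb E_{\mathbb Q}\,\sigma_{V_j}h'\le1$. By (5), $h'$ contributes at most $200\eta+401e^{-t}$ to the last term of (9).

The contribution of $h''$ is at most
$$2\,\mathbb E_{\mathbb Q}\,\sigma_{V_j}h''=2\,\mathbb P\big(h(u)>e^x\text{ or }S_j\text{ is a remainder}\big)\le2(2nR+1)e^{-t}.$$
Here we used that there are at most $e^B$ possible remainders, each of measure below $e^{-B-t}$, and that $V_j$ has marginal $\mu$.

**Summation.** Adding (9) over $j$ and $r$ gives
$$\mathrm{dist}(\Pi_R)\le nR\Big(200\eta+\frac{403+4nR}{d}\Big).$$
Let $\Xi$ be the square root in Theorem 3, and note that $\Xi\ge1/d$. Since $x+t\le10n^2Rg^{R-1}(B+dt)/k$, we have $\eta\le16n\sqrt R\,\Xi$. Therefore $\mathrm{dist}(\Pi_R)\le3607\,n^2R^2\,\Xi$. Total variation is half of the $L^1$ distance. ∎

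### A.5. The Lower Bounds

Write $\ell(\kappa)=\operatorname{arccosh}\sqrt\kappa=\operatorname{arcsinh}\sqrt{\kappa-1}$.

**Lemma 5.** *Fix $N$, and suppose $1+d^{-1/32}\le\kappa\le3N/4$. For large $d$, there are $2\le n\le N$ and an even $k\le d/2$ with $k=\Omega_N(d)$ such that $\log g\le C\ell(\kappa)$ and*
$$\mathbb Q\Big(\big\|\textstyle\sum_iP_{V_i}\big\|<n/\kappa\Big)=1-o(1).$$
*For every fixed $\kappa\in(1,N)$, the same probability bound holds with $n=N$, $k=\Omega(d)$, and $g=O(1)$. In both cases, the failure probability is $e^{-\Omega(d)}$ when $\kappa$ is fixed.*

*Proof.* Realize $V_i$ as the range of a $d\times k$ standard Gaussian matrix $G_i$, and put $G=[G_1,\dots,G_n]$. We apply (F3) with $s=\delta\sqrt d$ for a parameter $\delta\le1/4$. The total failure probability will be at most $(n+1)e^{-\delta^2d/2}$.

*Small subspaces.* Let $k$ be the largest even integer at most $\delta^2d/n$. Then $\|G\|\le(1+2\delta)\sqrt d$ and $s_{\min}(G_i)\ge(1-2\delta)\sqrt d$. Since $P_{V_i}\preceq G_iG_i^\top/s_{\min}(G_i)^2$,
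$$\Big\|\sum_iP_{V_i}\Big\|\le\Big(\frac{1+2\delta}{1-2\delta}\Big)^2.$$
For fixed $\kappa<N$, take $n=N$ and a small enough constant $\delta$.

For $1+\frac1{128}<\kappa\le3N/4$, take $n=\min\{N,\lceil2\kappa\rceil\}$ and $\delta=1/32$. The bound is then below $4/3\le n/\kappa$. Also $g\le2048n^2$ and $n\le3\kappa$, so $\log g\le C\ell(\kappa)$.

*Two large subspaces.* For $\kappa\le1+\frac1{128}$, take $n=2$ and $\delta=\sqrt{8(\kappa-1)}$. Let $k$ be the largest even integer at most $(1-2\delta)^2d/2$. Then $g=1+O(\delta)$, so $\log g\le C\ell(\kappa)$.

By (F3), $s_{\min}(G)\ge\delta\sqrt d$ and $\|G_i\|\le2\sqrt d$. Hence all $v_1\in V_1$ and $v_2\in V_2$ satisfy
$$\|v_1-v_2\|^2\ge\tfrac{\delta^2}4\big(\|v_1\|^2+\|v_2\|^2\big).$$
The map $(v_1,v_2)\mapsto v_1+v_2$ has squared norm $\|P_{V_1}+P_{V_2}\|$. By the parallelogram law, this is at most $2-\delta^2/4<2/\kappa$. ∎

**Indistinguishability.** Take the parameters of Lemma 5, with $\kappa-1\ge d^{-\gamma/8}$. Suppose $B=O(d^{3/2-\gamma})$ and $R\le c\gamma\log d/\ell(\kappa)$, where $c$ is small enough that $g^R\le d^{\gamma/2}$. Then $R=O(d^{\gamma/16}\log d)$, and Theorem 3 bounds the total variation distance by
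$$O(R^2d^{-\gamma/4})=o(1). \tag{10}$$
For fixed $\kappa<N$ and $n=N$, the same holds when $R$ is at most a sufficiently small constant multiple of $\log d$.

**Estimation in Theorem 1.** Give the first $n$ clients the quadratic losses with Hessians $P_{V_i}$, and give the others the zero loss. Under $\mathbb P$, we have $\lambda=n/N$. Under $\mathbb Q$, we have $\lambda<n/(N\kappa)$ with probability $1-o(1)$. Comparing the estimate with $n/(N\kappa)$ shows that the total variation distance is at least $1/3-o(1)$. This contradicts (10), which proves the lower bounds in (b) and (c).

**Estimation in Theorem 2(b).** Take $n=N$ and $H_i=\frac{N\tau}{N-1}P_{V_i}$. Then
$$H_i-H=\tau P_{V_i}-\frac{\tau}{N-1}\sum_{j\ne i}P_{V_j}$$
has norm at most $\tau$. With probability $1-o(1)$, the two values of $\lambda$ differ by more than $\frac{N\tau}{N-1}(1-1/\kappa)$. This exceeds $\varepsilon$ for a fixed $\kappa$ close enough to $N$, so the same argument applies.

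**Estimation in Theorem 2(c).** Apply Lemma 5 for two players, with $\kappa=1+2\varepsilon/\tau\le4/3$. Player $j$ simulates $\lfloor N/2\rfloor$ clients with Hessian $\tau P_{V_j}$. Any remaining client has zero loss.

All the $H_i$ and $H$ lie between $0$ and $\tau I$, so Assumption 2 holds. With probability $1-o(1)$, the two values of $\lambda$ differ by more than $\frac\tau3(2-2/\kappa)\ge\varepsilon$. Since $\ell(\kappa)\le\sqrt{2\varepsilon/\tau}$, (10) gives the claimed bound.

**Selection and Remark 2.** Take two independent instances $(H_i^+)$ and $(H_i^-)$ of the appropriate construction in dimension $\lfloor(d-1)/2\rfloor$. One is drawn from $\mathbb P$ and the other from $\mathbb Q$, in random order.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1]$. Adding a dummy coordinate if needed, define
$$F_i(y^+,y^-,s)=\tfrac12\chi(s)\,\langle y^+,H_i^+y^+\rangle+\tfrac12\chi(-s)\,\langle y^-,H_i^-y^-\rangle.$$
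Every point $(0,0,s)$ is a common minimizer. At each of them, client $i$ has sharpness $\frac{\rho^2}2\|H_i^+\|=\frac{\rho^2}2\|H_i^-\|$. Within radius $\rho$ of $w_\pm=(0,0,\pm(1+\rho))$, the loss $F_i$ is the quadratic with Hessian $H_i^\pm$ on the corresponding block.

At any point $w$ with $s\ge0$, perturb $y^+$ by $\pm\rho$ times a unit top eigenvector of $H^+$ and average the two increments. This gives $\mathrm{Sh}_F(w)\ge\frac{\rho^2}2\lambda_{\max}(H^+)$. The symmetric statement holds for $s\le0$. Hence, outside an event of probability $o(1)$, the sign of $s$ in a successful output identifies the instance drawn from $\mathbb Q$.

On the other hand, each of the input laws $\mathbb P\otimes\mathbb Q$ and $\mathbb Q\otimes\mathbb P$ produces a transcript within $o(1)$ of the one under $\mathbb Q\otimes\mathbb Q$. This follows from (10) by treating the unchanged instance as part of the coins. So the order can be identified with probability at most $1/2+o(1)$, a contradiction. Halving the dimension changes only the constants. ∎

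**Corollary 1.** Apply Lemma 5 for two players with $\kappa=1+2\varepsilon$. They stream orthonormal bases of $V_1$ and $V_2$, rounded to $O(\log d)$ bits and padded with zero rows. Then $\|A^\top A-P_{V_1}-P_{V_2}\|=o(1)$, so the estimate distinguishes $\mathbb P$ from $\mathbb Q$.

Each pass is simulated in two rounds by uploading the memory state. With $O(\log d)$ passes, the total upload is at most $d^{3/2-\gamma/2}$ bits. Apply (10) with $\gamma/2$ in place of $\gamma$. ∎

**Remark 3.** Fix $\kappa<N$, and suppose that $B\le d^{2-\gamma}$, $R=O(\log d)$, and $g^R\le d^{\gamma/2}$. Let $\mathcal E$ be the event that the estimate is at least $n/(N\kappa)$. If the estimator never exceeds $\lambda$, Lemma 5 gives $\mathbb Q(\mathcal E)\le e^{-\Omega(d)}$. By (4) and Lemma 2 with $t=\log d$,
$$\mathbb P(\mathcal E)\le e^{o(d)}\,\mathbb Q(\mathcal E)+o(1)=o(1).$$
So the estimator fails under $\mathbb P$. ∎

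### A.6. The Upper Bounds

For part (a) of both theorems, each client uploads $\lambda_{\max}(H_i)$ rounded down to a multiple of $d^{-3}$. The server outputs the resulting approximation of $\bar\lambda/N$ or of $\bar\lambda-\tau$. This is correct for large $d$, by (1) and the bound $\lambda\ge1/(Nd)$.

**Lemma 6.** *Let $K$ be symmetric with $K\succeq-aI$ and $\lambda_{\max}(K)\ge b$, where $a,b>0$. Put*
$$q=\left\lceil\frac{\log(9d(1+a/b))}{2\operatorname{arccosh}(1+2b/a)}\right\rceil.$$
*Draw $40$ independent uniform sign vectors. With probability at least $0.95$, one of them, $z$, has a vector $y\in\operatorname{span}(z,Kz,\dots,K^qz)$ with $y^\top Ky>0$.*

*Proof.* Let $v$ be a unit top eigenvector. By the Paley–Zygmund inequality, each sign vector has $\langle z,v\rangle^2\ge1/2$ with probability at least $1/12$. So one of the $40$ does with probability at least $0.95$.

For this $z$, take $y=T_q(I+2K/a)z$, where $T_q$ is the Chebyshev polynomial. The negative eigenvalues contribute at least $-ad$ to $y^\top Ky$. The top eigenvalue contributes at least $\frac b2T_q(1+2b/a)^2$. This exceeds $ad$, because $T_q(s)\ge\frac12e^{q\operatorname{arccosh}s}$ for $s\ge1$. All other contributions are nonnegative. ∎

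**Multiplicative accuracy.** In $q+1$ rounds, the server obtains $Hz,\dots,H^{q+1}z$ for each starting vector. It outputs the largest Rayleigh quotient on the spaces $\operatorname{span}(z,\dots,H^qz)$, which is at most $\lambda$.

Apply Lemma 6 to $K=H-(\lambda/\kappa)I$, with $a=\lambda/\kappa$ and $b=(\kappa-1)a$. Since $\operatorname{arccosh}(2\kappa-1)=2\ell(\kappa)$, some $q=O(\log d/\ell(\kappa))$ makes the output exceed $\lambda/\kappa$ with probability at least $0.95$.

**Additive accuracy $\varepsilon\le\tau$.** Client 1 computes $\lambda_1=\lambda_{\max}(H_1)$ and $M=(\lambda_1+\tau)I-H_1\succeq\tau I$. By rounding $\sqrt{3/4}\,M^{-1/2}$, it obtains a symmetric matrix $D$ with $O(\log d)$-bit dyadic entries such that $\frac12I\preceq DMD\preceq I$.

For $\theta\le\lambda_1+\tau$, put $K_\theta=D(H-\theta I)D$. Since $H-\theta I\succeq-M-\tau I\succeq-2M$, we have $K_\theta\succeq-2I$.

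Let $v$ be a unit top eigenvector of $H$. Assumption 2 gives $v^\top H_1v\ge\lambda-\tau$ and $\lambda_1\le\lambda+\tau$. Therefore
$$\|D^{-1}v\|^2\le2v^\top Mv\le6\tau.$$
Consequently, $\theta\le\lambda-\varepsilon/2$ implies $\lambda_{\max}(K_\theta)\ge\varepsilon/(12\tau)$.

Client 1 announces a dyadic grid in $[\lambda_1-2\tau,\lambda_1+\tau]$ with spacing between $\varepsilon/4$ and $\varepsilon/2$. This grid contains a point of $[\lambda-\varepsilon,\lambda-\varepsilon/2]$. Run the test of Lemma 6 on all grid points in parallel, with $a=2$ and $b=\varepsilon/(12\tau)$. Output the largest $\theta$ for which a vector with $y^\top K_\theta y>0$ is found.

Such a vector certifies $\theta<\lambda$, so the output lies in $[\lambda-\varepsilon,\lambda]$ with probability at least $0.95$. A multiplication by $K_\theta$ takes three rounds, for a total of $O(\sqrt{\tau/\varepsilon}\log d)$ rounds.

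**Finite precision.** Before either procedure, each client replaces $H_i$ by a matrix with $O(\log d)$-bit dyadic entries lying between $H_i$ and $H_i+d^{-3}I$. Run the procedure with $\sqrt\kappa$ in place of $\kappa$, or with $(\varepsilon/2,2\tau)$ in place of $(\varepsilon,\tau)$, and subtract $d^{-3}$ from the output. For large $d$ this preserves the guarantee, and it changes the number of rounds by at most an absolute constant factor.

All transmitted entries are then exact rationals with $O(q\log d)$ bits. The total upload is $O(d\log^3d)$ for fixed $\kappa$, and $O(N(\tau/\varepsilon)^2d\log^3d)$ in the additive case. Both are at most $d^{1+\gamma}$.

**Selection.** Estimate the sharpness of both minimizers in parallel, and choose the one with the smaller estimate. Both estimates are correct with probability at least $0.9$, and the choice then satisfies Definition 1. This completes the proofs of Theorems 1 and 2. ∎
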